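# Scale-Free Column Generation for Budget-Constrained Markov Decision Processes, up to a Relative Budget Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—A Markov decision process (MDP) with $m$ expected budget constraints can be solved with $\mathrm{poly}(m,\log U)$ calls to any exact algorithm for the unconstrained MDP, where $U$ bounds the numerators and denominators of the policies' rewards and costs. We ask whether the factor $\log U$ is intrinsic. If the budgets may be overused by a relative amount $\eta$, it is not. We give a deterministic black-box reduction, for costs of either sign, that attains at least the optimal reward with $\mathrm{poly}(m,\log\frac1\eta,\log\log U)$ calls and real arithmetic operations. If every policy that the solver returns can be evaluated in $T$ operations from $D$ real inputs, the bound is $\mathrm{poly}(m,\log\frac1\eta,D,T)$, whatever those inputs are. For exact solutions, we show that no bound polynomial in $m$ and $\log\log U$ is possible. Even a reduction that can read and steer a solver making $\tau$ linear comparisons needs $\Omega((\tau/\log\tau)^m)$ runs in the worst case, for fixed $m$, to generate the columns of an optimal solution. In this model, therefore, the exponent of multidimensional parametric search must grow linearly in $m$.**

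## I. Introduction

Many MDPs have a fast special-purpose algorithm, sometimes even when the state space is exponentially large, as for multi-armed bandits. Expected budget constraints [1] usually destroy the structure that such an algorithm exploits. One would like to add the constraints and keep the algorithm.

Caramanis, Dimitrov, and Morton [5] do so in two ways. Following Bertsimas and Orlin [4], they generate columns by the ellipsoid method and obtain an exact solution with $\mathrm{poly}(m,\log U)$ calls. Using multiplicative weights, they also obtain a solution that is *super-optimal*, meaning that its reward is at least the constrained optimum, and that overuses each budget by a factor of at most $1+\eta$. The number of rounds is then quadratic in $1/\eta$ and in the ratio of the largest cost to the smallest budget. Both bounds depend on the magnitude of the data, even when the special-purpose algorithm is strongly polynomial.

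Our main result, Theorem IV.3, removes this dependence. It provides the guarantee of the second algorithm of [5] at a cost polynomial in $m$, $\log\frac1\eta$, and a parameter $L$ that measures the algebraic complexity of the policies' values. For rational values, $L=O(\log\log U)$. If policies can be evaluated in $T$ operations from $D$ real inputs, then $L=O(D+T)$. Costs may have either sign, in which case $\eta$ is a relative perturbation of the entries of the constraints. Signed costs express, for example, a limit on an expected cost conditional on an arbitrarily rare event.

Consequently, strongly polynomial optimization and evaluation extend to any number of side constraints, up to relative error $\eta$, with polynomial overhead in arithmetic operations. This applies to policy iteration with a fixed discount [22], and to index policies for bandits with constraints [8]. The proof uses nothing else about MDPs, so it also applies to polytopes such as the matching polytope, which has no compact linear formulation [20].

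Our second result, Theorem V.1, shows that the relative error cannot be dropped in this generality. The known general way to obtain exact solutions without dependence on $U$ is parametric search [16]. For a solver that makes $\tau$ linear comparisons, Norton, Plotkin, and Tardos [18] and Cohen and Megiddo [6] handle a fixed number $m$ of constraints with $\tau^{O(m)}$ simulated runs. We prove that $\tau^{\Omega(m)}$ runs are necessary.

Faster cutting-plane methods [12] retain the logarithmic dependence of the ellipsoid method [11]. Frank and Tardos [10] remove the dependence on the objective, but not on the constraints, and the oracle algorithm of Dadush, Végh, and Zambelli [7] depends on a condition number of the constraints. Klein and Young [13] bound from below the number of calls needed at low accuracy. Our lower bound uses nested hidden intervals, in the tradition of Nemirovski and Yudin [17].

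The closest work is OpenAI's strongly polynomial algorithm for explicit linear programs [19]; see also [9], [23]. It searches over column scalings with an *extremal price* algorithm, which we use as a black box. It also calibrates the magnitudes of minors using weight compression, lattice reduction, and polynomially many restarts, and Section III follows that general plan. Asadi et al. [2] use the price search to solve explicit matrix games up to relative perturbations. In our setting the matrix may be exponentially wide and is never seen. Compressed prices must therefore be turned back into true weights for the solver, and the magnitudes of the optimal solution cannot be calibrated. Lemmas III.2 and IV.2 resolve these two difficulties.

Section II fixes notation. Section III treats constraints that share a known scale, and Section IV finds the scales. Section V proves the lower bound, and Section VI summarizes.

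## II. Basics of Budget-Constrained MDPs

Let $\mathbb X$ be the finite set of deterministic policies that the special-purpose algorithm, or *solver*, can return. We call them *columns*. Column $x$ has expected reward $r(x)$. We write the $i$-th budget constraint $\mathbf c_i\cdot\mathbf x\le b_i$ as $e_i\le f_i$, with nonnegative *expenses* and *funds*
$$e_i(x)=\mathbf c_i^+\cdot\mathbf x+b_i^-,\qquad f_i(x)=\mathbf c_i^-\cdot\mathbf x+b_i^+ .$$
Here $\mathbf x$ is the occupation measure of $x$, and superscripts denote positive and negative parts. For nonnegative costs and budgets, $f_i=b_i$.

A *mixture* $\theta$ is a probability distribution on columns, and $r,e,f$ extend to mixtures linearly. The constrained MDP is
$$z^*=\max\{r(\theta): e(\theta)\le f(\theta)\},\tag{1}$$
where a maximum over the empty set is $-\infty$. A *call* specifies a real linear combination of $r,e_1,\dots,e_m,f_1,\dots,f_m$. It returns a column that maximizes this combination, together with its $2m+1$ values. Thus a call is one unconstrained solve and one policy evaluation. Besides calls, we count arithmetic operations and comparisons on real numbers.

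A collection of numbers has *complexity* $L$ if there are reals $\xi_1,\dots,\xi_L$ such that each number equals $P(\xi)/Q(\xi)$, for integer polynomials $P,Q$ of degree at most $2^L$ whose coefficient vectors have $\ell_1$-norm at most $2^{2^L}$. We assume that we know an integer $L\ge1$ such that the values of all columns have complexity $L$. We need not know $\xi$ or the polynomials.

For rationals with numerators and denominators at most $U$, constant polynomials give $L=O(\log\log U)$. For values computed in $T$ operations from $D$ real inputs and the constant 1, induction on $T$ gives $L=O(D+T)$. Clearing denominators shows that taking sums, products, or determinants of order $q$ increases complexity by $O(\log q)$.

Let $\mathbb G$ be the set of columns generated so far. We begin with two calls that put columns of least and greatest reward, $r_{\min}$ and $r_{\max}$, into $\mathbb G$. For a vector $B$ of linear combinations of expenses and funds, the restricted master problem and its bounded dual are
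$$\mathrm{val}(B)=\max\{r(\theta):\ \theta\text{ a mixture of }\mathbb G,\ B(\theta)\ge0\},\tag{2}$$
$$\min\{\pi:\ y\ge0,\ \ \pi\ge r_{\min}-1,\ \ \pi\ge r(x)+y\cdot B(x)\ \ \forall x\in\mathbb G\}.\tag{3}$$
By duality, model (3) has value $\max\{\mathrm{val}(B),r_{\min}-1\}$. Let $\mathrm{mult}(B)$ be the $y$-part of a basic optimal solution of (3). An explicit linear program can be solved in a number of operations polynomial in its dimensions [19]. We use this fact only to count operations.

## III. A Scale Search Approach

The multipliers of model (3) can have any magnitude. This section shows that their magnitudes can be learned in a few rounds and then searched through short integers. For a list $g=(g_1,\dots,g_q)$ of positive reals and $c\in\mathbb Z^q$, write $g^c=\prod_l g_l^{c_l}$.

**Few Scales.** Numbers of low complexity cannot have many independent magnitudes. The proof is a pigeonhole argument in the style of Siegel's lemma.

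**Lemma III.1.** *Let $k=O(L'^2)$ be the least positive integer with $2^{k-1}>(k2^{L'}+1)^{L'+1}$, and let $\kappa=2^k$. Suppose that each of $k$ rounds appends positive numbers to a list, and that the appended numbers together have complexity $L'$. Then some round is* predictable: *each number it appends is within a factor $\kappa$ of $g^c$ for some $c\in\{-1,0,1\}^q$, where $g$ is the list at the start of that round.*

*Proof.* Otherwise, choose from each round $l$ a number $\phi_l=P_l(\xi)/Q_l(\xi)$ that violates the condition. For $S\subseteq\{1,\dots,k\}$, let $M_S=\prod_{l\in S}P_l\prod_{l\notin S}Q_l$. The sum of any subfamily of these $2^k$ polynomials has degree at most $k2^{L'}$ and coefficients of magnitude at most $2^{2k2^{L'}}$. The number of possible sums is therefore at most
$$2^{2(k2^{L'}+1)^{L'+1}}<2^{2^k},$$
so two subfamilies have the same sum.

Subtracting, evaluating at $\xi$, and dividing by $\prod_lQ_l(\xi)$ gives a nontrivial relation $\sum_S\epsilon_S\prod_{l\in S}\phi_l=0$ with $\epsilon_S\in\{-1,0,1\}$. Its two largest terms in absolute value are within a factor $2^k$. Hence $\kappa^{-1}\le\phi^c\le\kappa$ for some nonzero $c\in\{-1,0,1\}^k$. The last $l$ with $c_l\ne0$ contradicts the choice of $\phi_l$. ∎

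Whenever we apply the lemma, the appended numbers are coordinates or $\ell_1$-norms of $\mathrm{mult}(B)$, for one fixed $B$ with at most $m+1$ rows. Treat the coefficients of $B$ as additional parameters $\xi$. Cramer's rule then gives complexity $L'=L+O(m^2)$, regardless of the size of those coefficients. We fix the corresponding $k$ and $\kappa$ for Sections III and IV.

**Compressing Scales.** We use two known facts.

First, given $v\in\mathbb R^q$ and an integer $H$, one can find $w\in\mathbb Z^q$ with $\mathrm{sign}(c\cdot w)=\mathrm{sign}(c\cdot v)$ for all integer $c$ with $\|c\|_1\le H$. The number of operations and the length of $w$ are polynomial in $q$ and $\log H$, and $v$ is accessed only through signs of rational linear forms of polynomial length [10], [15, Lemma 2]. For $v=\log g$, such a sign is found by comparing some $g^c$ with 1, using repeated squaring.

Second, a basis $b_1,\dots,b_q$ of a rational lattice with $\prod_i\|b_i\|\le2^{q(q-1)/4}\det$ can be found in polynomial time [14]. So can a lattice point whose distance to a given target is within a factor $2^{q/2}$ of the least possible [3].

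**Lemma III.2.** *Given a list $g$ of $q$ positive reals, one can compute a vector $w\in\mathbb Z^q$ of polynomial length and, for any rational $t\le W:=2\|w\|_1$, a vector $c(t)\in\mathbb Z^q$ and the number $g^{c(t)}$, such that:*

*(a) $t\le c(t)\cdot w\le W$;*

*(b) for $c\in\{-2,\dots,2\}^q$, we have $c\cdot w\ge t$ if and only if $g^c\ge g^{c(t)}$;*

*(c) if $j\le m$ and $\prod_{l=1}^jg^{c(t_l)}<1$, then $\sum_{l=1}^jc(t_l)\cdot w\le-m$.*

*The number of operations is polynomial in $q$, $m$, and the length of $t$.*

*Proof.* For any $w\in\mathbb Z^q$ and $t\le W$, let $\sigma=\hat c\cdot w$ be the least value that is at least $t$, over $\hat c\in\{-2,\dots,2\}^q$. We claim that in polynomial time one can find $c(t)$ with
$$t\le c(t)\cdot w\le\sigma,\qquad\|c(t)\|_\infty\le H,\tag{4}$$
where $H=2^{\mathrm{poly}(q)}$ does not depend on $w$ or $t$. Given the claim, choose $w$ so that $c\cdot w$ and $\log g^c$ have the same sign whenever $\|c\|_\infty\le mH+2$, and multiply $w$ by $m$. Then (a), (b), and (c) follow.

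To prove the claim, replace $t$ by $\max\{\lceil t\rceil,-W\}-\frac12$, which leaves $\sigma$ unchanged. We produce candidates for each power of two $d\in[\frac12,4W+1]$. Among those with $c\cdot w\ge t$ and $\|c\|_\infty\le H$, we return one of least *value* $c\cdot w$. It suffices to succeed when $d/2<\sigma-t\le d$.

Consider the lattice $\{(c,\,c\cdot w/d):c\in\mathbb Z^q\}$ and the target $(0,t/d)$. The point given by $\hat c$ is at distance $O(\sqrt q)$ from the target. Compute an approximately closest point, given by $c^0$, and a reduced basis. By Cramer's and Hadamard's bounds, each term in the expansion of a lattice vector $v$ in this basis has length at most $2^{q(q-1)/4}\|v\|$. After discarding the long basis vectors, we therefore have known vectors $b_i\in\mathbb Z^q$ and unknown integers $n_i$ with
$$\hat c=c^0+\sum_in_ib_i,\qquad\|c^0\|_\infty,\ \|b_i\|_\infty,\ |n_i|\le H_1,\qquad|c^0\cdot w-t|,\ |b_i\cdot w|\le H_1d,$$
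where $H_1=2^{O(q^2)}$.

Call $b_i$ *large* if $|b_i\cdot w|>d/2$. While two vectors are large, take the one of greater absolute value and subtract the multiple of the other that minimizes its absolute value. This at least halves that value, and the multiple is at most $2H_1+1$. After $O(q\log H_1)$ steps, at most one vector is large. The vectors and the updated $n_i$ are then bounded by a known integer $H_2=2^{\mathrm{poly}(q)}$. There are two cases.

*Some vector has $d/(16qH_2)\le|b_i\cdot w|\le d/2$.* Add a multiple of it to $c^0$ to reach a value in $[t,t+d/2]$. The multiple is at most $16qH_1H_2+1$ in magnitude, so (4) holds.

*No such vector exists.* Then the vectors that are not large contribute less than $d/16$ in magnitude to $\hat c\cdot w$. Let $b$ be the large vector and $n$ its coefficient, taking $n=0$ if there is none. The value of $c^0+nb$ lies in $(t,t+2d)$, which leaves at most four choices of $n$. For each choice, add $\pm H_2$ times every other $b_i$, with signs that minimize the value. For the correct $n$, the resulting value lies in $[\sigma-d/8,\sigma]$, so (4) holds. ∎

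**Constraints With a Common Scale.** Let $A=(A_1,\dots,A_d)$, with $d\le m+1$, and $N$ be linear combinations of expenses and funds such that $|A_j(x)|\le N(x)$ for all columns $x$. Let $0<\varepsilon\le1$, and write $A^\varepsilon=A+\varepsilon N\mathbf 1$. We want to generate columns until $\mathrm{val}(A^\varepsilon)$ is at least
$$\zeta^*=\max\{r(\theta):\ \theta\text{ a mixture of }\mathbb X,\ A(\theta)\ge0\}.$$

We maintain the least Lagrangian bound $F\ge\zeta^*$ seen so far, and the convex set
$$Y=\{y\ge0:\ r(x)+y\cdot A^\varepsilon(x)<F\ \ \forall x\in\mathbb G\}.$$
We also use the central cuts of Yamnitsky and Levin [21]. Given a simplex in $\mathbb R^d$ and a halfspace whose boundary contains its centroid, such a cut encloses their intersection in a simplex whose volume is smaller by a factor $1-\Omega(d^{-2})$. It takes $\mathrm{poly}(d)$ operations.

**Algorithm 1:** Given $A$, $N$, and $\varepsilon$, start with $g=(2)$ and $F=r_{\max}$. Perform $k$ rounds of the following steps, and return $\mathrm{val}(A^\varepsilon)$.

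1) Apply Lemma III.2 to $g$, and let $I=\{-W,\dots,W\}$.
2) While $I$ is nonempty, let $t$ be a median of $I$ and $s=g^{c(t)}$.
   a) Starting from $\{y\ge0:\|y\|_1\le2\kappa s\}$, make central cuts until the volume is below $(\varepsilon s/(\kappa d))^d$. If the centroid $\bar y$ has some $\bar y_j<0$, keep $y_j\ge\bar y_j$. Otherwise, call the solver for a column $x$ maximizing $r+\bar y\cdot A$, update $F$ with this maximum, and keep $A(x)\cdot(y-\bar y)\le0$. Stop cutting if $A(x)=0$.
   b) Test by linear programming whether $Y$ has a point with $\|y\|_1\le s$. If so, keep the elements of $I$ below $t$. Otherwise, keep those above $t$.
3) Append $\|\mathrm{mult}(A^\varepsilon)\|_1$ to $g$, if it is positive.

**Theorem III.3.** *Algorithm 1 returns a value that is at least $\zeta^*$, using $\mathrm{poly}(m,L,\log\frac1\varepsilon)$ calls and operations.*

*Proof.* The cost bound follows from Lemmas III.1 and III.2. Suppose that the returned value is less than $\zeta^*$. Then, in every round, the vector $y^*=\mathrm{mult}(A^\varepsilon)$ of step 3 satisfies
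$$r(x)+y^*\cdot A^\varepsilon(x)<\zeta^*\le F\qquad\forall x\in\mathbb G.$$
Thus $y^*\in Y$ throughout that round, and $y^*\neq0$ because $r_{\max}\ge\zeta^*$. Consider a predictable round, in which $\|y^*\|_1$ is within a factor $\kappa$ of $g^c$.

If $y\in Y$ and $\|y'-y\|_1\le\varepsilon\|y\|_1$, then each earlier call, made at $\bar y$ and answered by $x$, satisfies
$$r(x)+y'\cdot A(x)\le r(x)+y\cdot A^\varepsilon(x)<F\le r(x)+\bar y\cdot A(x).$$
Hence $A(x)\ne0$, and $y'$ survives that cut. It follows that after step 2a, $Y$ has no point with $s/\kappa\le\|y\|_1\le\kappa s$. Such a point would leave the cube $y+[0,\varepsilon\|y\|_1/d]^d$ inside a simplex of smaller volume.

By convexity, the norms of the points of $Y$ are either all below $s/\kappa$ or all above $\kappa s$. In the first case $g^c<s$, so $c\cdot w<t$ by Lemma III.2(b). In the second case $g^c>g^{c(t)}$, so $c\cdot w>c(t)\cdot w\ge t$ by the choice of $w$. Thus step 2b never removes $c\cdot w$ from $I$. But $I$ ends empty, a contradiction. ∎

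## IV. A Price Search Approach

Theorem III.3 measures all violations against one quantity $N$. We want to measure the violation of budget $i$ against its own funds $f_i(\theta)$. With signed costs, these $m$ quantities are unknown and may have unrelated magnitudes. We search for all of them at once.

**Extremal Prices.** The search queries *prices* $p\in\mathbb Q^m$ and receives a *label* in $\{-1,+1\}$ for each coordinate. A *hypothesis* consists of a sign $h$, a nonempty set $S$ of coordinates, and integer demands $a_i\in[-R,R]$ for $i\in S$. It is *consistent* with a run if, at every query, each $i$ that maximizes $a_i-hp_i$ over $S$ receives the label $h$. We need the following special case of the price theorem.

**Theorem IV.1** (OpenAI [19, Theorem 2]; in this form, Lu et al. [15, Theorem 3]). *There is a deterministic algorithm, running in time polynomial in $m$ and $\log(R+1)$, that makes such queries and outputs a vector $\hat p$ with the following property. For every hypothesis consistent with the run, $h\hat p_i\ge a_i$ for all $i\in S$.*

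**Application to a Constrained MDP.** Fix $0<\eta\le1$, and let
$$B^\eta=(1+\eta)f-e,\qquad\varepsilon=\frac{\eta}{4m^2\kappa^2}.$$
Our goal is $\mathrm{val}(B^\eta)\ge z^*$. The price $p_i$ is a compressed guess of the logarithm of the funds in budget $i$. Given a list $g$, prices $p$, and a coordinate $i$, define weights by $\omega_i=1$ and, for $j\ne i$,
$$\omega_j=\begin{cases}1/g^{c(p_j-p_i)}&\text{if }p_j-p_i\le W,\\0&\text{otherwise.}\end{cases}$$
Set
$$N=\sum_{j=1}^m\omega_j(e_j+f_j),\qquad A_j=\omega_j(f_j-e_j)\ \ (j\le m),\qquad A_{m+1}=f_i-\frac N{2m}.\tag{5}$$
The last row requires the funds of budget $i$ to be a substantial share of the weighted total. We have $|A_j|\le N$ for all $j$. Let $\zeta(p,i)$ be the value that Algorithm 1 returns on (5).

A *search* starts with its own list $g=(2)$ and performs $k$ rounds of two steps.

1) Apply Lemma III.2 to $g$, and run the algorithm of Theorem IV.1 with $R=m(W+1)$. At each query $p$, compute $\zeta(p,i)$ for every $i$ and derive the label of $i$ from it by a given rule.
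2) Let $\lambda=\mathrm{mult}(B^\eta)$, replaced by $\mathbf 1$ if it is zero. Append the positive coordinates of $\lambda$ to $g$.

**Lemma IV.2.** *Let $z\le z^*$ be real. Suppose that in a search, the label of $i$ at $p$ is $+1$ exactly when $\zeta(p,i)\ge z$. Then $\mathrm{val}(B^\eta)\ge z$ when the search ends. This remains true if other columns enter $\mathbb G$ during the search.*

*Proof.* Suppose that $\mathrm{val}(B^\eta)<z$ at the end, and hence throughout. Consider a predictable round. We exhibit two consistent hypotheses whose demands cannot both be met.

*A hypothesis with sign $-1$.* Let $\lambda$ be the vector of step 2, and let $S$ be its support. By model (3), every mixture $\theta$ of the columns generated up to this step satisfies
$$r(\theta)\ge z\quad\Longrightarrow\quad\lambda\cdot e(\theta)>(1+\eta)\,\lambda\cdot f(\theta).\tag{6}$$
If $\mathrm{mult}(B^\eta)=0$, no such mixture has $r(\theta)\ge z$, and (6) holds vacuously.

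For $j\in S$, choose $c^j\in\{-1,0,1\}^q$ such that $\lambda_j$ is within a factor $\kappa$ of $g^{c^j}$, and take the demand $c^j\cdot w$. Suppose that $i$ maximizes $c^i\cdot w+p_i$ over $S$ at a query $p$. Then $p_j-p_i\le(c^i-c^j)\cdot w\le W$ for $j\in S$. Lemma III.2(b) gives $1/\omega_j\le g^{c^i-c^j}$, so
$$\lambda_j/\omega_j\le\kappa^2\lambda_i\qquad\forall j\in S.$$

If $i$ had the label $+1$, some mixture $\theta$ of generated columns would have $r(\theta)\ge z$ and $A^\varepsilon(\theta)\ge0$. At this mixture, $\omega_j(e_j-f_j)\le\varepsilon N$ for all $j$, and $N\le4mf_i$ because $\varepsilon\le1/(4m)$. Then (6) yields
$$\eta\lambda_if_i\le\eta\,\lambda\cdot f<\lambda\cdot(e-f)\le m\kappa^2\lambda_i\,\varepsilon N\le\eta\lambda_if_i,$$
which is impossible. The hypothesis is therefore consistent.

*A hypothesis with sign $+1$.* Let $\theta^*$ be optimal for model (1), and write $f_j^*=f_j(\theta^*)$. The numbers $f_j^*$ need not be related to $g$, so we construct the demands from the labels.

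Suppose that $i$ has the label $-1$ at $p$. By Theorem III.3, $\theta^*$ violates $A\ge0$. It satisfies the first $m$ rows, so
$$f_i^*<\frac{N(\theta^*)}{2m}\le\max_j\omega_jf_j^*.$$
Choose $j$ with $\omega_jf_j^*>f_i^*$. Necessarily $j\ne i$, $\omega_j>0$, and $f_j^*>0$. Draw an arc from $i$ to $j$ of length $c(p_j-p_i)\cdot w+1$. Do this for every label $-1$ in the round.

Multiplying the inequalities $\omega_jf_j^*>f_i^*$ around a simple cycle shows that the product of its numbers $g^{c(p_j-p_i)}$ is less than 1. By Lemma III.2(c), the cycle has nonpositive length. We may thus define $a_j$ as $W+1$ plus the greatest length of a walk ending at $j$, allowing the empty walk. These are integers in $[W+1,R]$. By Lemma III.2(a), every arc satisfies
$$a_j-a_i\ge c(p_j-p_i)\cdot w+1>p_j-p_i.$$
So a coordinate labeled $-1$ never maximizes $a_i-p_i$. The demands $a$, on all coordinates, form a consistent hypothesis.

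For $j\in S$, Theorem IV.1 now gives both $\hat p_j\ge W+1$ and $\hat p_j\le-c^j\cdot w\le W/2$, a contradiction. ∎

**The Unknown Optimal Value.** Let $\mathrm{Test}(z)$ run a search with the rule of Lemma IV.2, and *succeed* if $\mathrm{val}(B^\eta)\ge z$ afterwards. We let $\mathrm{Test}(-\infty)$ succeed immediately. By the lemma, a test fails only if $z>z^*$.

Bisection on $z$ would bring back the factor $\log U$. Instead we use Megiddo's device [16] of running an algorithm at the unknown value. Run one outer search in which $i$ receives the label $+1$ at $p$ exactly when $\mathrm{Test}(\zeta(p,i))$ fails.

Suppose that $\mathrm{val}(B^\eta)<z^*$ at the end. Then every successful test had $\zeta(p,i)<z^*$, and every failed test had $\zeta(p,i)>z^*$. The outer search thus followed the rule of Lemma IV.2 with $z=z^*$, and the lemma gives $\mathrm{val}(B^\eta)\ge z^*$, a contradiction.

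A search invokes Algorithm 1 polynomially many times, and the outer search runs one test for each of its invocations. Since $\log\frac1\varepsilon=O(k+\log\frac m\eta)$, the total cost is polynomial in $m$, $L$, and $\log\frac1\eta$. This proves the theorem below.

**Algorithm 2:** Given $L$ and $\eta$, find a super-optimal, relatively feasible solution to model (1).

1) Generate columns of least and greatest reward.
2) Run the outer search, keeping in $\mathbb G$ every column generated by any subroutine.
3) Solve model (2) with $B=B^\eta$. Return a basic optimal solution, or report infeasibility if there is none.

**Theorem IV.3.** *Assume that the solver is exact, that the values of its columns have a known complexity $L$, and that $0<\eta\le1$. Algorithm 2 is deterministic and uses $\mathrm{poly}(m,L,\log\frac1\eta)$ calls and real arithmetic operations. It either reports correctly that model (1) is infeasible, or returns a mixture $\theta$ of at most $m+1$ deterministic policies with*
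$$r(\theta)\ge z^*\qquad\text{and}\qquad e(\theta)\le(1+\eta)f(\theta).$$

If the budgets must not be exceeded, we apply the theorem with funds $f/(1+\eta)$. Whenever this tightened model is feasible, the output is exactly feasible for model (1) and earns at least the tightened optimum.

## V. A Lower Bound for Exact Solutions

This section shows that Theorem IV.3 has no analogue for $\eta=0$, even for reductions that look inside the solver.

A *linear solver* of depth $\tau$ is a binary decision tree of that depth. Each internal node tests the sign of a linear form in the weights of the call. Each leaf holds a column that is optimal for all weights that reach it. In a *run*, a reduction walks from the root to a leaf, reads every form and the final column, and chooses each branch as it pleases. Ordinary calls are runs, and so are the simulations of parametric search. Computation between runs is free.

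**The Instances.** Fix $m\ge1$ and $K\ge2$, and set $M=K^m-1$ and $V=4mM$. For each *step* $t=1,\dots,M$, let $i(t)$ be one plus the largest $j$ such that $K^j$ divides $t$. Draw independent uniform *secrets* $s_t\in\{1,\dots,V\}$.

Each of $m$ coordinates starts with the interval $[0,1)$. Step $t$ splits the current interval of coordinate $i(t)$ into $V$ equal half-open parts. Let $J_t$ be part number $s_t$. Its middle half $I_t$, with center $\mu_t$ and half-length $\delta_t$, becomes the current interval. Then $\delta_t\ge\delta:=\frac12(2V)^{-M}$. Set $\beta_t=(\delta/4)^t$.

The MDP has one state, and all budgets equal 1. We specify total discounted rewards and costs, and every cost not mentioned equals 1. Step $t$ contributes two actions, with reward $\beta_t(\mp\mu_t-\delta_t)$ and cost $1\mp\beta_t$ in budget $i(t)$. Each budget $i$ also has two *public* actions, with reward $-2$ and cost $0$ or $2$ in budget $i$. At multipliers $\lambda$, the best public action has Lagrangian value $\|\lambda\|_\infty-2$, and the better action of step $t$ has Lagrangian value
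$$\phi_t(\lambda)=\beta_t\big(|\lambda_{i(t)}-\mu_t|-\delta_t\big).$$

Let $\lambda$ consist of the centers of the final intervals. Then $\phi_M=-\beta_M\delta_M$, while $\phi_t\le-\delta\beta_t<\phi_M$ for $t<M$, and the public value is below $-1$. The equal mixture of the two actions of step $M$ meets every budget exactly and earns $-\beta_M\delta_M$. Hence every optimal solution uses only the actions of step $M$.

**The Solver.** Since the funds are constant, a call amounts to a weight $\sigma$ on the reward and weights $-\lambda$ on the costs. If $\sigma\le0$, a public action is optimal. Otherwise we normalize to $\sigma=1$, and a public action is again optimal if $\|\lambda\|_\infty\ge3$.

In the remaining case, let $t_0$ be the first step with $\lambda_{i(t_0)}\notin J_{t_0}$, or $M+1$ if there is none. Most steps can be ignored. A step $t>t_0$ has $\phi_t\le4\beta_t\le\delta\beta_{t_0}\le\phi_{t_0}$. A step $t$ that is followed, before $t_0$, by two more steps on its coordinate has $\phi_t\le-\delta\beta_t<\phi_{\min\{t_0,M\}}$. It therefore suffices to compare the public actions, step $t_0$ if it exists, and the last two steps before $t_0$ on each coordinate. This takes $O(m)$ comparisons.

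To find $t_0$, say that $\lambda$ *passes* time $u$ if $u<t_0$. The intervals are nested, so this can be tested with $2m$ comparisons that involve only $s_1,\dots,s_u$. Start with $u=0$. For $i=m,\dots,1$, perform the following steps, which begin with $K^i$ dividing $u$ and $u<t_0\le u+K^i$.

1) Read the next $K-1$ *digits* of $\lambda_i$. The first digit names the part that contains $\lambda_i$ in the interval of coordinate $i$ at time $u$. The second names the part of that part's middle half, and so on. A digit is void if $\lambda_i$ lies outside the relevant interval.
2) Compare these digits in order with the secrets of steps $u+K^{i-1},u+2K^{i-1},\dots$, stopping at the first disagreement. If $j$ digits agree, increase $u$ by $jK^{i-1}$.
3) If $\lambda$ does not pass time $u$, find $t_0\le u$ by binary search and stop.

If the loop finishes, then $t_0=u+1$. Each digit takes $O(\log V)$ comparisons, so the depth is $O(m^2K\log K)$.

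**The Bound.** Fix the random coins of a reduction. Consider a simulation in which, during run $n+1$, step 2 declares a disagreement whenever it consults a secret $s_t$ with $t>n$. In that run $u\le n$ throughout, so $t_0\le n+1$. By induction on $n$, the digits chosen in run $n+1$ depend only on $s_1,\dots,s_n$, and everything seen in the run depends only on $s_1,\dots,s_{n+1}$.

Each run makes at most $m$ such declarations, and each declaration is wrong with probability at most $1/V$. With probability at least $1-mM/V=3/4$, the first $M-1$ real runs therefore coincide with the simulated runs. These never reach an action of step $M$. Finally, the data are rational with $\log U=O(M^2\log V)$. We have proved the following.

**Theorem V.1.** *For all $m\ge1$ and $K\ge2$, there is a distribution over feasible MDPs with $m$ budgets, nonnegative costs, and $\log\log U=O(m\log K)$, each with a linear solver of depth $O(m^2K\log K)$, with the following property. Any randomized reduction that accesses the instance only through fewer than $K^m-1$ runs generates the columns of an optimal solution with probability at most $1/4$.*

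For fixed $m$, this is $\Omega((\tau/\log\tau)^m)$ runs in terms of the depth $\tau$. On the same instances, Algorithm 2 makes $\mathrm{poly}(m,\log K,\log\frac1\eta)$ calls.

## VI. Summary

Whether budget constraints bring a factor $\log U$ depends on the kind of solution required. A super-optimal solution with relative budget error $\eta$ costs $\mathrm{poly}(m,\log\frac1\eta,\log\log U)$ calls to any exact solver. The dependence on magnitudes disappears altogether when policies can be evaluated in a number of operations that depends only on the dimensions. An exact solution can require exponentially more calls, and simulating the solver does not remove the exponential dependence on $m$.

These results are analytical. The polynomial in Theorem IV.3 has a high degree, inherited in part from the price search. We count real arithmetic operations and do not bound the bit length of intermediate numbers or of the weights passed to the solver. Theorem V.1 is an oracle lower bound whose instances contain about $K^m$ independent secrets. It does not rule out exact strongly polynomial reductions for structured families, such as 0/1 polytopes with real side constraints, and we do not settle that question.
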